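# Exact Learning of Primitive Formal Ordered Tree Systems via a Nearly Linear Number of Queries

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A primitive formal ordered tree system (pFOTS) is a logic programming system that generates labeled ordered trees. Uchida et al. showed that one unknown rule over a fixed background pFOTS program can be identified from one positive example with $n$ vertices and $O(n^2)$ membership queries, provided that the program satisfies their predicate symbol identifiable condition. In this paper, we give a deterministic polynomial-time algorithm that uses $O(n\log^3 n)$ membership queries under a strictly weaker condition. At least $n-1$ queries are necessary, so the bound is optimal up to a polylogarithmic factor. We also show that exponentially many queries can be necessary if either part of our condition is dropped, in particular if each predicate symbol has only one fact.

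## 1. Introduction

A formal graph system [2] is a logic program whose atoms contain graph patterns. Its restrictions to ordered trees describe structured data such as markup documents and parse trees. Uchida et al. [3] introduced one such restriction, the pFOTS, on the basis of ordered term tree patterns [4], and studied it in Angluin's query learning model [1]. In their setting, the learner knows a pFOTS program $\Gamma$ and must identify one further rule from a single positive example and membership queries.

Their main theorems give an $O(n^2)$ bound on the number of queries when $\Gamma$ satisfies the predicate symbol identifiable (PSI) condition. Their algorithm contracts small parts of the example for as long as it stays positive. A contraction can succeed because the smaller tree matches the target in an entirely different way. For this reason, contractions that failed earlier are tried again, and the bound is quadratic.

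First, we weaken the PSI condition. We call $\Gamma$ *separated* if every predicate symbol has at least two edge labels in its facts and no two predicate symbols have the same set of such labels.

Secondly, for every fixed separated program, we identify the target with $O(n\log^3 n)$ membership queries, deterministically and in polynomial time (Theorem 1). The program may be recursive and ambiguous, and the degrees of the trees are unrestricted. The algorithm guesses a path of the target and checks the guess at geometrically growing scales. An error that is expensive to discover always yields a large reduction of the example, which pays for the work.

Finally, we prove lower bounds. Every separated program requires $n-1$ queries (Theorem 2). If either part of the separation condition is omitted, $2^{\Omega(n)}$ queries can be necessary (Theorem 3). This gives a negative answer, for general programs, to the question in [3] about programs with one fact per predicate symbol.

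For string patterns, Matsumoto and Shinohara [5] studied learning from one positive example and membership queries, and Matsumoto et al. [6] obtained a linear bound for regular patterns. Ishinada et al. [7] obtained a linear bound for a class of unordered tree patterns. In those results the variables are not constrained by a background program. For graph grammars, Shoudai et al. [8] studied the different task of identification in the limit from positive data and membership queries. To our knowledge, $O(n^2)$ has remained the best bound for general pFOTS programs with the PSI condition.

We take from [3] the plan of minimizing the example and then relabeling its edges. Our lift operation is known as hoisting in test-case reduction [9]. We also use heavy paths [10] and the method of conditional expectations [11]. Checking at several scales and rewinding after an error is an idea familiar from interactive coding [12].

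Section 2 gives the definitions. Section 3 presents the algorithm and its analysis. Section 4 proves the linear lower bound, and Sect. 5 discusses programs that are not separated.

## 2. Preliminaries

### 2.1 Term Tree Patterns as Binary Terms

Let $\Sigma$ and $\Lambda$ be finite alphabets of vertex labels and edge labels. We use the usual binary encoding of ordered trees. A single vertex labeled $c$ is written $c$. Otherwise, let the first edge at the root have label $a$ and lead to the subtree $T_1$, and let $T_2$ be what remains after deleting this edge and $T_1$. Then the tree is written $a(T_1,T_2)$. This is a bijection between trees and *terms*, that is, full binary trees with internal labels in $\Lambda$ and leaf labels in $\Sigma$. We speak of vertices of trees and nodes of terms.

The *size* $|z|$ of a term is its number of internal nodes, which is the number of edges of the tree. The subterm at a node $v$ is $z_v$. If $z$ is changed into a smaller term $z'$, the *gain* is $|z|-|z'|$. Exactly $2(|z|-|z_v|)$ nodes lie outside $z_v$, which bounds the preorder position of $v$. Hence

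$$\text{at most } 2\lambda \text{ non-root nodes } v \text{ satisfy } |z|-|z_v|\le\lambda. \tag{1}$$

A *pattern* is a term whose internal nodes may also carry predicate symbols. It encodes a linear term tree pattern in which each variable is marked by the predicate symbol that constrains it.

A *frame* is a term with two special leaves $\square_1$ and $\square_2$, each occurring once, such that $\square_1$ is a left child and $\square_2$ is the rightmost leaf. It encodes a tree with two ports, namely a distinguished leaf and the root. For a frame $C$, let $C[u_1,u_2]$ be the result of putting $u_i$ at $\square_i$. Binding this tree to a variable, as in [3], [4], replaces $p(u_1,u_2)$ by $C[u_1,u_2]$. The pointer labels of [3] mark the ports, and the ports take the labels of the vertices to which they are attached.

A *context* is a term $F$ with one special leaf $\square$. We write $F[z]$ for substitution and $EF$ for the context $E[F]$, which is said to *extend* $E$. Every context is a product of *steps* of the form $a(\square,s)$ or $a(s,\square)$. The terms $s$ are its *side terms*.

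### 2.2 Primitive Formal Ordered Tree System

In this notation, the definition in [3] reads as follows.

**Definition 1:** A *pFOTS program* $\Gamma$ is a finite nonempty set of rules $p\to G$, where $p$ is a predicate symbol and $G$ is a frame that may contain predicate symbols. Either the rule is a *fact* $p\to a(\square_1,\square_2)$ with $a\in\Lambda$, or $|G|\ge2$ and $G$ contains a predicate symbol. Every predicate symbol of $\Gamma$ has a fact.

An *instance* of a pattern is obtained by replacing each occurrence of a predicate symbol $q$, independently, by a frame in $L(q)$. The sets $L(p)$ are the least sets such that $L(p)$ contains all instances of $G$ for every rule $p\to G$. The set of instances of a pattern $t$ is $L(t)$.

Let $\Lambda_p$ be the set of labels in the facts of $p$, and fix some $a_p\in\Lambda_p$. For $a\in\Lambda$, put $\Lambda_a=\{a\}$ and $L(a)=\{a(\square_1,\square_2)\}$. Every instance of $t$ has size at least $|t|$. Those of size $|t|$, the *minimum instances*, are obtained by replacing each internal symbol $f$ by a label in $\Lambda_f$.

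**Definition 2:** $\Gamma$ is *separated* if

1. $|\Lambda_p|\ge2$ for every predicate symbol $p$, and
2. $\Lambda_p\ne\Lambda_q$ for distinct predicate symbols $p$ and $q$.

The PSI condition requires each $\Lambda_p$ to contain two labels that lie together in no other $\Lambda_q$. It implies separation. The converse fails, since separation allows $\Lambda_p\subsetneq\Lambda_q$.

Throughout, $\Gamma$ is fixed, as in [3], and constants may depend on it. Let $P$ be its number of predicate symbols, and let $K\ge2$ bound the sizes of its right-hand sides.

A *block* of a term $z$ is a triple of nodes $\beta=(v,h_1,h_2)$ such that replacing the subterms at $h_1,h_2$ in $z_v$ by $\square_1,\square_2$ gives a frame $C_\beta$. Its *top* is $v$ and its size is $|C_\beta|$. Its nodes are those of the frame, including $h_1$ and $h_2$, and its *inner nodes* are the internal nodes of the frame. The nodes of a block form two preorder intervals, one from $v$ to $h_1$ and one from the right sibling of $h_1$ to $h_2$.

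We call $\beta$ a *$q$-block* if $C_\beta\in L(q)$. All $q$-blocks can be found in polynomial time by dynamic programming on their size, since applying a rule involves only a bounded number of nodes and smaller blocks. The *contraction* of a $q$-block of size at least 2 replaces $z_v$ by $a_q(z_{h_1},z_{h_2})$.

Let $\beta$ be a $p$-block of size at least 2, and fix a derivation of $C_\beta$. Each application of a non-fact rule for a symbol $q$ generates a $q$-block, which we call a *$q$-piece*. The pieces form a tree with root $\beta$. A piece *owns* those of its inner nodes that are not inner nodes of its children. The following properties are immediate.

- **(P1)** Every inner node of $\beta$ has exactly one owner. A piece has size at least 2 and owns at most $K$ nodes. A piece with exactly one child owns at least one node.
- **(P2)** Replacing the frame of a $q$-piece by any frame in $L(q)$ turns $C_\beta$ into a frame in $L(p)$.

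### 2.3 Query Learning Model

The target is one primitive rule whose head has a new predicate symbol and whose body uses predicate symbols of $\Gamma$. We identify it with its pattern $t_*$, which either is a single edge, or has size at least 2 and contains a predicate symbol. The target language is $L_*=L(t_*)$.

The learner knows $\Gamma$ and receives a tree $T\in L_*$ with $n\ge2$ vertices. A *membership query* asks whether a given tree is in $L_*$. The learner *exactly identifies* $L_*$ if it outputs a rule whose language is $L_*$. All learners are deterministic, and logarithms have base 2.

## 3. Exact Learning of Tree Languages with Background pFOTS Programs via a Nearly Linear Number of Queries

Our strategy has four parts.

1. Compute a sparse set of reductions that can shrink every derived frame with a given top (Sect. 3.1).
2. Use these reductions to test a guessed path of the target (Sect. 3.2).
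3. Schedule the tests so as to find a minimum instance of $t_*$ (Sect. 3.3).
4. Recover $t_*$ from this instance (Sect. 3.4).

Only the last part uses separation. All terms considered have size less than $n$.

### 3.1 Sparse Sets of Reductions

For a proper descendant $w$ of $v$, the *lift* $v\leftarrow w$ replaces $z_v$ by $z_w$. A $q$-block $(v,h_1,h_2)$ is

- *top-reduced* if there is no $q$-block $(v',h_1,h_2)$ with $v'$ a proper descendant of $v$;
- *right-reduced* if there is no $q$-block $(v,h_1,h_2')$ with $h_2'$ a proper ancestor of $h_2$.

A *move* is a lift, or the contraction of a $q$-block that is top-reduced, right-reduced, or of size at most $K$. Moves are distinguished by their two or three defining nodes and by $q$, even when their results coincide. A move is *safe* for a $p$-block $\beta$ if its defining nodes are nodes of $\beta$ and its effect is to replace $C_\beta$ by a frame in $L(p)$.

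**Lemma 1:**

(a) For a set $Y$ of nodes and $\lambda\ge1$, there are $O(|Y|\lambda)$ moves of gain at most $\lambda$ whose defining nodes lie in $Y$.

(b) Every $p$-block $\beta$ of size at least 2 has at least $|C_\beta|/(5PK)$ safe moves.

*Proof.* (a) Lifts are counted by (1), and each node is the top of $O(1)$ blocks of size at most $K$. A block whose contraction has gain at most $\lambda$ has at most $2\lambda+3$ nodes.

A right-reduced $q$-block is determined by $v$ and $h_1$, since $h_2$ lies on the rightmost path from $v$. Given $v$, the first preorder interval leaves $O(\lambda)$ choices for $h_1$.

A top-reduced $q$-block is determined by $h_1$ and $h_2$. Given $h_2$, the second interval leaves $O(\lambda)$ choices for the sibling of $h_1$, and hence for $h_1$.

(b) Fix a derivation, with $M\ge|C_\beta|/K$ pieces, and let $m$ be the number of safe moves. All moves constructed below are safe by (P2).

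A piece without children has size at most $K$, so its contraction is a move. Thus there are at most $m$ such pieces, and therefore at most $m$ pieces with two or more children.

Let $\pi$ be a piece whose only child is the $q$-piece $\pi'=(v,h_1,h_2)$. There are three types.

*Type 1: the top of $\pi$ is not $v$.* Then $\pi$ owns the parent of $v$. If $\pi'$ is top-reduced, we contract it. Otherwise we take a $q$-block $(v',h_1,h_2)$ with $v'$ below $v$ and use the lift $v\leftarrow v'$. In both cases the move determines $v$, and hence $\pi$. So there are at most $m$ pieces of type 1.

*Type 2: the top of $\pi$ is $v$, but its third component is not $h_2$.* Then that component lies below $h_2$, and $\pi$ owns $h_2$. If $\pi'$ is right-reduced, we contract it. Otherwise we take a $q$-block $(v,h_1,h_2')$ with $h_2'$ above $h_2$. The lift $h_2'\leftarrow h_2$ replaces the frame of $\pi'$ by the frame of this block. In both cases the move determines $h_2$, and hence $\pi$. So there are at most $m$ pieces of type 2.

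*Type 3: $\pi=(v,h,h_2)$ for some $h$.* By (P1), $h$ is a proper descendant of $h_1$, and $\pi$ owns $h_1$.

A *run* is a sequence $\pi_0,\dots,\pi_P$ in which $\pi_0,\dots,\pi_{P-1}$ have type 3 and each $\pi_{i+1}$ is the child of $\pi_i$. Write $\pi_i=(v,g_i,h_2)$. Two of these pieces, $\pi_i$ and $\pi_j$ with $i<j$, have the same predicate symbol. The lift $g_j\leftarrow g_i$ replaces the frame of $\pi_i$ by that of $\pi_j$. It determines the owner $\pi_{j-1}$ of $g_j$, so it arises from at most $P$ runs. Hence there are at most $Pm$ runs.

A piece that starts no run reaches a piece not of type 3 by descending to an only child at most $P-1$ times. There are at most $4m$ pieces not of type 3, and each is reached from at most $P$ pieces. Therefore $M\le Pm+4Pm$. □

**Lemma 2:** There is a positive integer $B=O(\log^2 n)$ such that, for every term $z$ with $|z|<n$, we can compute in polynomial time and without queries a set $R(z)$ of smaller terms with the following properties.

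(a) For every $\lambda>0$, at most $B\lambda$ members of $R(z)$ have gain at most $\lambda$.

(b) If $z=C[u_1,u_2]$ with $C\in L(p)$ and $|C|\ge2$, then $R(z)$ contains $C'[u_1,u_2]$ for some $C'\in L(p)$.

*Proof.* Number the nodes in preorder, and fix a power of two $\ell$ with $2\le\ell\le n$. Consider the pairs $(p,\beta)$ in which $\beta$ is a $p$-block whose top is the root and whose size lies in $[\ell,2\ell)$. Let $Y$ be the set of all nodes of these blocks.

We first show that $|Y|=O(\ell)$. Each block has fewer than $4\ell$ nodes, so its first interval lies in $[1,4\ell]$. Let $r$ be the lowest ancestor of $h_1$ on the rightmost path of $z$, and let $r'$ be the right child of $r$. Then $r\le4\ell$, and the second interval contains $r'$. Either $r'\le4\ell$, or $r'$ is the first node $r^*$ on the rightmost path whose number exceeds $4\ell$. Thus the second interval lies in $[1,8\ell]$ or in $[r^*-4\ell,r^*+4\ell]$. This proves the claim, and shows that there are $O(\ell^2)$ pairs.

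Select each move with defining nodes in $Y$ independently with probability $\min\{1,c\log(2\ell)/\ell\}$, where $c$ is an integer constant. Let $X$ count the pairs for which no safe move is selected. If the probability is 1, then $X=0$. Otherwise, for large enough $c$, Lemma 1(b) gives
$$\mathbb E X\le O(\ell^2)\,e^{-c\log(2\ell)/(5PK)}\le 1/2 .$$

Let $M_\lambda$ count the selected moves of gain at most $\lambda$. By Lemma 1(a), $\mathbb E M_\lambda\le c'\lambda\log(2\ell)$ for an integer constant $c'$. Independence gives $\mathbb E\,2^{M_\lambda}\le e^{\mathbb E M_\lambda}\le2^{2c'\lambda\log(2\ell)}$. Hence
$$Z=X+\sum_{\lambda=1}^{n}2^{\,M_\lambda-\lambda(2c'\log(2\ell)+2)}$$
has expectation at most $1/2+1/3<1$.

The conditional expectation of $Z$, given some of the choices, is a sum of polynomially many explicit products. We fix the choices one at a time without increasing it. This yields, in polynomial time, a selection with $Z<1$. For this selection, $X=0$ and $M_\lambda=O(\lambda\log n)$ for all $\lambda$.

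Let $R(z)$ consist of the results of the selected moves for all $O(\log n)$ values of $\ell$. Both properties follow. □

### 3.2 Tests for a Guessed Path

A positive answer for $D[z]$ need not mean that $z$ matches the intended part of the target. The next definition limits what else it can mean.

**Definition 3:** Let $t$ be a pattern.

1. A term is *tight* for $t$ if it is in $L(t)$ and none of its proper subterms is.
2. A context $D$ is *faithful* for $t$ if, for every term $z$, $z\in L(t)$ implies $D[z]\in L_*$, and $D[z]\in L_*$ implies that some subterm of $z$ is in $L(t)$.
3. The context $\square$ *fits* $t$ with *residue* $t$. A context $a(F,s)$ fits $f(t_1,t_2)$ with residue $t'$ if $a\in\Lambda_f$, $s$ is tight for $t_2$, and $F$ fits $t_1$ with residue $t'$. The case $a(s,F)$ is symmetric.

The context $\square$ is faithful for $t_*$, and minimum instances are tight. Moreover, $EF$ fits $t$ if and only if $E$ fits $t$ and $F$ fits the residue.

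For $t=f(t_1,t_2)$, a *witness* in a term $y$ is a pair of incomparable nodes $(w_1,w_2)$, with $w_1$ to the left of $w_2$, such that $y_{w_i}\in L(t_i)$ for $i=1,2$. Every subterm that belongs to $L(t)$ contains a witness strictly below its root.

**Lemma 3:**

(a) Let $t=f(t_1,t_2)$ and $a\in\Lambda_f$, and let $u_i$ be tight for $t_i$ for $i=1,2$. Then the two children of the root form the only witness in $a(u_1,u_2)$, and this term is tight for $t$.

(b) If $D$ is faithful for $t$ and $F$ fits $t$ with residue $t'$, then $DF$ is faithful for $t'$.

*Proof.* Assume at first only that $u_2$ is tight, and take a witness in $a(u_1,u_2)$. If $w_1$ were in $u_2$, then $w_2$ would be a non-root node of $u_2$, contrary to tightness. So $w_1$ is in $u_1$. Symmetrically, if $u_1$ is tight, then $w_2$ is in $u_2$.

If both terms are tight, it follows that $w_i$ is the root of $u_i$. A proper subterm in $L(t)$ would supply a different witness. This proves (a).

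For (b), by induction and symmetry it suffices to consider $F=a(\square,u_2)$ and $t=f(t_1,t_2)$. If $u_1\in L(t_1)$, then $a(u_1,u_2)\in L(t)$, so $DF[u_1]\in L_*$. Conversely, if $DF[u_1]\in L_*$, then $a(u_1,u_2)$ has a witness, and its first node is in $u_1$. □

**Definition 4:** Let $F$ have $k\ge1$ steps, with side terms $s_1,\dots,s_k$. Let $|z|>K$ and $y=F[z]$. Let $v_1,\dots,v_{k+1}$ be the path from the root of $y$ to the root of $z$. The set $Q(F,z)$ consists of the terms obtained from $y$ by one of the following operations.

- **(Q1)** Replace $y$ by one of its proper subterms.
- **(Q2)** Replace one $s_i$ by one of its proper subterms.
- **(Q3)** Contract a $q$-block, for any $q$, whose top is among $v_1,\dots,v_k$ and which has at most $K$ inner nodes outside the side terms.
- **(Q4)** Replace $z$ by one of its proper subterms, or replace $z_w$ by a member of $R(z_w)$, where $w$ has depth at most $K$ in $z$.

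**Lemma 4:** Let $F^\circ$ be $F$ without its last step. Then $Q(F,z)$ has $O(1+|F^\circ|+B\lambda)$ members of gain at most $\lambda$.

*Proof.* By (1) and Lemma 2(a), (Q1) and (Q4) contribute $O(B\lambda)$ members.

Consider a block $(v,h_1,h_2)$ in (Q3). At least one of $h_1,h_2$ is outside the side terms, since otherwise the block would contain all of $z$. Any such node is at most $K$ levels below $v$, so it has $O(1)$ possible positions given $v$. If the other node $h$ lies in $s_j$, then $v$ is within $K$ levels of $v_j$, and the gain is at least $|s_j|-|y_h|$.

By (1), therefore, (Q2) and (Q3) together contribute
$$O\Big(\sum_{j=1}^k\big(1+\min\{\lambda,|s_j|\}\big)\Big)=O(1+|F^\circ|+\lambda)$$
members. □

**Lemma 5:** Let $D$ be faithful for $t$, and let $F$ and $z$ be as in Definition 4, with $DF[z]\in L_*$. Call $y'\in Q(F,z)$ *positive* if $D[y']\in L_*$.

(a) If no member of $Q(F,z)$ is positive, then $F$ fits $t$ and $z$ is tight for the residue.

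(b) If $F$ fits $t$ and $z$ is tight for the residue, then no member given by (Q1)–(Q3) is positive.

*Proof.* Let $F_i$ consist of the first $i-1$ steps of $F$.

(a) We show by induction that $F_i$ fits $t$ with a residue $t_i$ such that $y_{v_i}\in L(t_i)$. By faithfulness, some subterm of $y$ is in $L(t)$, and by (Q1) it is not a proper one. This settles $i=1$.

Assume the claim for some $i\le k$. Then replacing $y_{v_i}$ in $D[y]$ by any member of $L(t_i)$ gives a term in $L_*$. Write $t_i=f(t',t'')$ and $y_{v_i}=C[u',u'']$, with $C\in L(f)$, $u'\in L(t')$ and $u''\in L(t'')$.

Suppose that $|C|\ge2$. In a derivation of $C$, choose a deepest piece $\pi$ whose top is among $v_i,\dots,v_k$. Every child of $\pi$ then lies within $z$ or within a side term. There are two cases.

- Some child lies in $z$. Choose such a child whose top $w$ is highest. All proper ancestors of $w$ in $z$ are owned by $\pi$, so $w$ has depth at most $K$ in $z$. By Lemma 2(b) and (P2), (Q4) gives a positive member.
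- No child lies in $z$. Then $\pi$ owns all its inner nodes outside the side terms. By (P1) and (P2), its contraction is a positive member given by (Q3).

Both cases contradict the hypothesis. Hence $C=a(\square_1,\square_2)$ with $a\in\Lambda_f$, and $s_i$ and $y_{v_{i+1}}$ are instances of the corresponding subpatterns. By (Q2), $s_i$ is tight. This completes the induction. Finally, $z\in L(t_{k+1})$ is tight by the first operation of (Q4).

(b) Let $t_i$ be the residue of $F_i$. By Lemma 3(a), applied from the bottom up, every $y_{v_i}$ is tight for $t_i$. In particular $y$ is tight, so faithfulness excludes (Q1).

By Lemma 3(b), the context of $s_i$ in $D[y]$ is faithful for the subpattern for which $s_i$ is tight. This excludes (Q2).

Suppose that contracting a $q$-block $(v_i,h_1,h_2)$ gives a positive member. Since $DF_i$ is faithful for $t_i$, the term $a_q(y_{h_1},y_{h_2})$ has a witness for $t_i$. Both nodes of the witness lie in $y_{h_1}$ or $y_{h_2}$, so they also form a witness in $y_{v_i}$. By Lemma 3(a), they are the children of $v_i$. Then $h_1$ and $h_2$ are these children and the block has size 1, a contradiction. □

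### 3.3 Algorithm for Finding a Minimum Positive Example

Fix a context $D$ that is faithful for an unknown pattern $t$. A term $y$ is *accepted* if $D[y]\in L_*$, which one query decides.

A *state* is a pair $\sigma=(E,z)$ such that $E[z]$ is accepted. It represents the guess that $E$ fits $t$. Its size is $|E[z]|$, and its *potential* is
$$\Phi(\sigma)=|z|+B\,|E[z]|.$$
The state is *small* if $|z|\le2K+2$.

A *certificate* is a triple $\gamma=(E,F,z)$ such that $F\ne\square$, $|z|>K$ and $EF[z]$ is accepted. It has *start* $E$, *end* $EF$ and size $|EF[z]|$. Its *tests* are the terms $E[y']$ with $y'\in Q(F,z)$, and their gains are measured from $EF[z]$. The certificate is

- *sound* if no test is accepted;
- *$S$-clear* if no test of gain at most $S/B$ is accepted;
- *refuted* if it is not sound or its start does not fit $t$.

The *merge* of $\gamma=(E,F,z)$ and $\gamma'=(EF,F',z')$ is the certificate $\gamma\gamma'=(E,FF',z')$.

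**Lemma 6:**

(a) If a certificate is not refuted, then its end fits $t$.

(b) If $\gamma\gamma'$ is not sound, then $\gamma'$ is refuted.

*Proof.* Part (a) follows from Lemmas 3(b) and 5(a).

For (b), suppose that $\gamma'$ is not refuted. By the same lemmas, $EFF'$ fits $t$ and $z'$ is tight for the residue. By Lemma 5(b), applied with the context $DE$, no test of $\gamma\gamma'$ given by (Q1)–(Q3) is accepted. Its tests given by (Q4) are also tests of $\gamma'$. So $\gamma\gamma'$ is sound. □

Procedure 1 tries to lower the potential to $x$. When it learns that a certificate is refuted, it passes that certificate to its callers, which try tests of larger and larger gain.

**Procedure 1** EXPLORE$(\sigma,x,S)$

**Input:** A state $\sigma=(E,z)$, an integer $x\ge0$ and a power of two $S$, such that $\sigma$ is small or $\Phi(\sigma)\le x+S$.
**Output:** A pair $(\gamma,\omega)$, where $\gamma$ is nil or a certificate and $\omega$ is a state or a certificate.

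```
 1: if σ is small or Φ(σ) ≤ x then return (nil, σ);
 2: if S = 1 then
 3:    write z = F[u], where F is one step and u is as large as possible;
 4:    γ := (E, F, u);  ω := (EF, u);
 5: else
 6:    (γ, ω) := EXPLORE(σ, x + S/2, S/2);
 7:    if ω is a state then
 8:       (γ', ω) := EXPLORE(ω, x, S/2);
 9:       if γ = nil then γ := γ';
10:       else if γ' ≠ nil then
11:          if γγ' is 2S-clear then γ := γγ' else ω := γ';
12: query all tests of gain ≤ 2S/B of each certificate among γ and ω;
13: if one of them, written E[z''], is accepted then return (nil, (E, z''));
14: return (γ, ω);
```

A call is *active* if it passes line 1.

**Lemma 7:** Every call of Procedure 1 has the following properties.

(a) Every state or certificate created during the call has size at most that of $\sigma$, and its first component extends $E$. Hence every such state has potential at most $\Phi(\sigma)$.

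(b) The returned $\gamma$ is nil or has start $E$. Let $E'$ be its end, or $E'=E$ if it is nil. Then $\omega$ is either a refuted certificate with start $E'$, or a state $(E',z')$ that is small or has potential at most $x$.

(c) Every returned certificate is $2S$-clear.

(d) If the returned $\omega$ is a state, then $\Phi(\omega)\le\Phi(\sigma')$ for the input $\sigma'$ of every active call in the recursion.

(e) Apart from its recursive calls, the call makes $O(S)$ queries.

*Proof.* We use induction on $S$. Inactive calls are trivial. The call in line 6 satisfies the input condition, and by (b) for that call, so does the one in line 8.

(a) Line 4 preserves the size. A merge has the start of its first certificate and the size of its second. A test is smaller than its certificate and leaves the start unchanged, so it has the form used in line 13.

(b) In line 4 we have $|u|>K$, because $\sigma$ is not small, and the potential drops by at least one. In lines 6–11 the claim follows from the induction hypothesis, together with Lemma 6(b) when the merge fails.

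It remains to consider line 13. If $S>1$, both certificates tested in line 12 are already $S$-clear, by (c) for the recursive calls or by line 11. So the accepted test has gain $g\ge S/B$. This inequality also holds if $S=1$. By (a), $|z''|\le|z|-g$. The new potential is thus at most $\Phi(\sigma)-Bg\le x$.

(c) This is ensured by lines 12 and 13.

(d) All these inputs have potential greater than $x$, so we may assume that $\Phi(\omega)>x$. Then $\omega$ came from line 8. By (a), its potential is at most that of the state returned in line 6, which is at most $\Phi(\sigma)$. The induction hypothesis for the two recursive calls gives the claim.

(e) At most three certificates are tested. Let $(E_1,F,u)$ be one of them. The last step of $F$ was chosen in line 3 by an active call in this recursion, whose input was a state $\sigma^\circ=(E_1F^\circ,z^\circ)$ with $\Phi(\sigma^\circ)>x$. By (a),
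$$|F^\circ|\le|z|-|z^\circ|\le\Phi(\sigma)-\Phi(\sigma^\circ)<S .$$
Lemma 4 with $\lambda=2S/B$ now gives $O(S)$ queries. □

**Lemma 8:** Let $z$ be accepted, let $N=|z|\ge1$, and let $S_0$ be the least power of two with $S_0\ge(B+1)N$. Then the second output of EXPLORE$((\square,z),0,S_0)$ is a small state $(E,z')$ such that $E$ fits $t$ and all side terms of $E$ have size less than $N/2$. With $g=N-|E[z']|$, the number of queries is
$$O\big((N+Bg)\log n+BN\big).$$

*Proof.* All gains are at most $N\le2S_0/B$. So the returned certificates are sound by Lemma 7(c). Since $\square$ fits $t$, Lemma 6(a) shows that the context $E'$ of Lemma 7(b) fits $t$. A sound certificate with start $E'$ is therefore not refuted. Hence $\omega$ is a state. It is small, since a state of potential 0 is small as well. Each side term was chosen in line 3 as the smaller of the two immediate subterms of a term of size at most $N$, so its size is less than $N/2$.

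By Lemma 7(a) and (d), the input potentials of all active calls lie between the final and the initial potential. This range has length at most $N+Bg$. For a fixed $S$, the intervals $(x,x+S]$ of different calls are disjoint, and the interval of an active call contains its input potential. So there are at most $(N+Bg)/S+2$ active calls with parameter $S$. Each costs $O(S)$ queries. Summing over $S=1,2,4,\dots,S_0$ proves the bound. □

**Procedure 2** MINIMIZE$(D,z)$

**Input:** A context $D$ faithful for an unknown pattern $t$, and a term $z$ with $D[z]\in L_*$.
**Output:** A minimum instance of $t$.

```
1: if z is a leaf then return z;
2: compute the small state (E, z') of Lemma 8;
3: among the terms of size ≤ |z'| over the labels occurring in z' or Γ,
      find a smallest u with DE[u] ∈ L*;
4: while E ≠ □ do
5:    remove the last step F from E;
6:    if F = a(□, s) then u := a(u, MINIMIZE(DE[a(u, □)], s));
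7:    if F = a(s, □) then u := a(MINIMIZE(DE[a(□, u)], s), u);
8: return u;
```

**Lemma 9:** For every fixed pFOTS program, MINIMIZE$(\square,T)$ returns a minimum instance of $t_*$ in polynomial time using $O(n\log^3 n)$ membership queries.

*Proof.* We prove the specification of Procedure 2 by induction on $|z|$. If $z$ is a leaf, faithfulness gives $t=z$.

Otherwise, after line 2, $DE$ is faithful for the residue $t'$ of $E$. The term $z'$ contains an instance of $t'$, so some minimum instance of $t'$ is a candidate in line 3. No smaller term receives a positive answer, and a term of the same size does so only if it is an instance. Thus $u$ is a minimum instance of $t'$.

The loop keeps $u$ a minimum instance of the residue of the current $E$. Indeed, $u$ is tight, so by Lemma 3(b) the context passed in line 6 or 7 is faithful for the subpattern corresponding to $s$. The term $s$ is an instance of that subpattern, and the induction hypothesis applies.

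Line 3 uses $O(1)$ queries. The recursive calls of a call with parameters $N$ and $g$ have inputs of size less than $N/2$ and of total size at most $N-g$. Over all calls, therefore, $\sum N=O(n\log n)$ and $\sum g\le n$. By Lemma 8, the number of queries is
$$O\Big((B+\log n)\sum N+Bn\log n\Big), \tag{2}$$
which is $O(n\log^3 n)$. There are polynomially many calls, and each set $Q(F,z)$ is computable in polynomial time. □

### 3.4 Learning Algorithm Given a Separated Background pFOTS Program

**Algorithm 3** LEARN$(T)$

**Input:** A positive example $T\in L_*$.
**Output:** The target rule.

```
1: u := MINIMIZE(□, T);
2: for each internal node v of u do
3:    for each edge label b that occurs at v or in a fact of Γ do
4:       query u with the label of v changed to b;
5:    let f(v) be the symbol f such that Λ_f is the set of labels answered yes;
6: output the rule whose pattern is u with each internal node v relabeled f(v);
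```

**Theorem 1:** Let $\Gamma$ be a fixed separated pFOTS program, and let $L_*$ be defined by $\Gamma$ and one primitive rule. Given one positive example with $n$ vertices, Algorithm 3 exactly identifies $L_*$ in deterministic polynomial time using $O(n\log^3 n)$ membership queries.

*Proof.* By Lemma 9, $u$ is a minimum instance of $t_*$, so it has the shape and the leaf labels of $t_*$. Let $f$ be the symbol of $t_*$ at $v$. The term queried in line 4 has size $|t_*|$, so it is in $L_*$ exactly when $b\in\Lambda_f$. Hence the set of labels answered yes is $\Lambda_f$.

By separation, this set is a singleton exactly when $f$ is an edge label, and it determines $f$ in either case. The output is therefore $t_*$. Lines 2–5 use $O(n)$ queries. □

A program with one predicate symbol and at least two facts is separated, as is a program with the PSI condition. Thus Theorem 1 improves both Theorems 1 and 2 of [3]. Two special cases allow smaller bounds.

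**Corollary 1:** In Theorem 1, $O(n\log^2 n)$ queries suffice if the roots of the trees generated by $\Gamma$ have bounded degree. If all rules of $\Gamma$ and the target rule are paths, then $O(n\log n)$ queries suffice.

*Proof.* Under the first assumption, let $R(z)$ consist of all contractions of $q$-blocks whose top is the root. For gain at most $\lambda$, there are $O(\lambda)$ choices of $h_1$ and $O(1)$ choices of $h_2$. So Lemma 2 holds with $B=O(1)$, and (2) gives the first bound. For paths, all side terms are moreover leaves, so $\sum N\le n$ in (2). □

## 4. Lower Bound for Separated Background pFOTS Programs

A counting argument shows that the exponent of $n$ in Theorem 1 cannot be lowered for any separated program.

**Theorem 2:** For every separated $\Gamma$ and every $n\ge3$, every learner makes at least $n-1$ membership queries for some target and some positive example with $n$ vertices.

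*Proof.* Fix a predicate symbol $p$, and let $T$ be a path with $n-1$ edges labeled $a_p$. Replacing any nonempty set of edges by variables constrained by $p$ gives a target whose language contains $T$. Since $|\Lambda_p|\ge2$, these $2^{n-1}-1$ targets have different sets of minimum instances. A binary decision tree that distinguishes them has depth at least $n-1$. □

## 5. Discussion

Lemma 9 finds a minimum positive example for every pFOTS program. One might therefore expect that separation could be removed from Theorem 1. The next theorem shows that neither of its two parts can simply be dropped, even if any polynomial number of queries is allowed. Its last step is a standard adversary argument [1].

**Theorem 3:** There are fixed pFOTS programs $\Gamma_1$ and $\Gamma_2$ for which exact identification from one positive example with at most $n$ vertices requires $2^{\Omega(n)}$ membership queries, and such that

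1. every predicate symbol of $\Gamma_1$ has two facts, and
2. every predicate symbol of $\Gamma_2$ has exactly one fact, and the labels of these facts are distinct.

*Proof.* We write paths as words of edge labels and predicate symbols, using one fixed vertex label. For each program we give a prefix code $A$, disjoint nonempty subsets $A_0,A_1\subseteq A$, and patterns $w_0,w_1$ such that
$$L(w_i)=A\ \cup\ (A\setminus A_i)A\ \cup\ A^{\ge3}\qquad(i=0,1), \tag{3}$$
where $A^{\ge j}=A^jA^*$.

The program $\Gamma_1$ has the rules
$$p_i\to0\mid1\mid\bar\imath\,p_i\mid p_ip_ip_i\mid p_ip_ip_ip_i\qquad(i=0,1),$$
where $\bar\imath$ is the letter $1-i$. Then (3) holds with $A=\{0,1\}$, $A_i=\{i\}$ and $w_i=p_i$.

The program $\Gamma_2$ has the edge labels $a,b,c,0,1$ and the rules
$$\begin{aligned}
q&\to c\mid0q\mid1q\mid q(abq)^2\mid q(abq)^3,\\
p_0&\to a\mid abc\,p_0\mid ab1q\,p_0,\\
p_1&\to b\mid bca\,p_1\mid b0qa\,p_1.
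\end{aligned}$$
Put $A=ab\{0,1\}^*c$, $A_i=ab\,i\,\{0,1\}^*c$, $w_0=p_0bq$ and $w_1=ap_1q$. The rules for $q$ give $abL(q)=A\cup A^{\ge3}$. The other rules give
$$L(w_i)=H_i^*(A\cup A^{\ge3}),\qquad H_i=\{abc\}\cup ab\,\bar\imath\,L(q).$$
Since $A\setminus A_i\subseteq H_i\subseteq(A\setminus A_i)\cup A^{\ge3}$, equation (3) follows.

For $k\ge2$ and $x\in\{0,1\}^k$, consider the target $t_x=w_{x_1}\cdots w_{x_k}$. By (3), its language lies in $A^{\ge k}$ and contains $A^k$ and $A^{\ge k+2}$. A product of $k+1$ code words is an instance exactly when some factor $w_{x_j}$ can take the $j$th and $(j+1)$st code words. This happens exactly when the $j$th code word is not in $A_{x_j}$. Hence
$$L(t_x)=A^{\ge k}\setminus A_{x_1}\cdots A_{x_k}A .$$

The $2^k$ removed sets are nonempty and pairwise disjoint. Give the learner a shortest word of $A^k$, which is a path with at most $3k+1$ vertices, and answer its queries according to $A^{\ge k}$. Each answer excludes at most one target. Thus at least $2^k-1$ queries are necessary. □

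Sections 5 and 6 of [3] ask about learning with programs that have only one fact per predicate symbol. The program $\Gamma_2$ shows that no polynomial bound holds for all such programs. This does not decide the conjecture in [3] about the particular program that generates all trees over one edge label.

## 6. Conclusions

We have reduced the number of membership queries for learning one primitive rule over a fixed background pFOTS program from $O(n^2)$ to $O(n\log^3 n)$, under a condition weaker than the PSI condition. We have also shown that linearly many queries are necessary, and that omitting either part of the condition can force exponentially many.

A factor of $O(\log^3 n)$ remains between the upper and lower bounds. Whether $O(n)$ queries suffice for every separated program is open, as is the extension to variables with three or more ports.
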